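# Spectral Partitioning of General Random Graphs with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

McSherry showed that a partition planted in a random graph can be recovered efficiently when the columns of the expected adjacency matrix are far apart. Let $\sigma^2$ bound the variance of an edge. We prove that a squared distance of
$$(1+\epsilon)\,\sigma^2\max\{\,n/s_i+n/s_j,\ 8\log n\,\}$$
between parts of sizes $s_i$ and $s_j$ suffices for exact recovery in polynomial time. The number of parts, their sizes and the edge probabilities are arbitrary, provided that the sizes and $\sigma^2n$ exceed a large multiple of $\log n$.

No algorithm can lower the constant 8. The first term is the Kesten–Stigum threshold, below which low-degree polynomials fail already for multisection. Our main tool is a projection, built from Bethe Hessians with estimated variances, which keeps a fixed fraction of every difference of columns that lies above this threshold.

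## 1 Introduction

Bisection, coloring and clique are NP-hard, yet each becomes tractable when a solution is planted clearly enough in a random graph. Spectral algorithms for the three planted problems were given by Boppana [7], by Alon and Kahale [4], and by Alon, Krivelevich and Sudakov [5]. McSherry [21] then treated them together, with one theorem for an arbitrary pattern of edge densities. Its hypothesis is that nodes in different parts have distant expected neighborhoods.

Special cases are now understood much more precisely, and two thresholds have emerged.

- **The information threshold.** Below it, some node looks as if it belonged to another part, and exact recovery is impossible [1, 2, 24].
- **The Kesten–Stigum threshold.** Below it, efficient algorithms are believed to learn nothing about a planted multisection, unless its parts are very small [10, 12].

The results that attain these thresholds typically assume a bounded number of parts or a symmetric pattern of densities. The results that retain McSherry's generality [17, 28] lose at least an unspecified constant factor. In this paper we attain both constants in the general model.

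### 1.1 The Partition Model

A map $\psi$ divides $V=\{1,\dots,n\}$, $n\ge2$, into parts $V_1,\dots,V_k$. Their sizes are $s_1,\dots,s_k$, and the smallest is $s_{\min}$. Given a symmetric matrix $P\in[0,1]^{k\times k}$, put $G_{uv}=P_{\psi(u)\psi(v)}$. Each pair $u\ne v$ is joined independently with probability $G_{uv}$, and $\widehat G$ is the adjacency matrix. If the input has loops, we discard them.

We write $G_i$ for the column shared by the nodes of $V_i$, and set
$$\Delta_{ij}=|G_i-G_j|.$$
The noise is described by two numbers $\sigma\le 1/2$ and $d$ such that
$$G_{uv}(1-G_{uv})\le\sigma^2\quad\text{for all }u,v,\qquad \sum_vG_{uv}(1-G_{uv})\le d\quad\text{for all }u.$$
The choice $d=\sigma^2n$ is always available.

**Planted Partition Problem:** From $\widehat G$, determine the sets $V_1,\dots,V_k$ up to their order.

The permitted failure probability is $\delta\in(0,1)$, and $\Lambda=\log(n/\delta)$.

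### 1.2 Our Approach

When the separation is a large multiple of the noise, the leading eigenvectors of $\widehat G$ nearly span the columns of $G$. Close to the Kesten–Stigum threshold they do not. With unequal variances they may miss a signal altogether, since an informative eigenvalue from a quiet region of the graph can lie inside the spectrum of a noisy region.

We therefore ask less of our projection $\Pi$. We require only that

- its rank is at most a constant times the rank of $G$, and
- $|\Pi(G_i-G_j)|$ is at least a constant times $\Delta_{ij}$.

The procedure **BProj** obtains such a projection from the matrices $I-t\widehat G/\sqrt d+t^2\widehat D$, for a grid of values of $t$. Here $\widehat D$ is diagonal and estimates the noise at each node.

The procedure **Link** turns $\Pi$ into tests that compare pairs of nodes. These tests are reliable when $\Delta_{ij}^2/\sigma^2$ is comparable to the rank of $\Pi$ and large compared with $\Lambda$. At first this is guaranteed only for small parts. Once those are known we delete the edges among them. This lowers the rank of $G$ and leaves the columns of the other parts unchanged, so we can continue with larger parts.

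When $O(\Lambda)$ parts remain, the tests make a few errors. The procedure **Refine** removes them.

The full algorithm follows. The constant $C_1=C_1(\epsilon)$ is fixed in Section 3.2, and the algorithm stops early if $T$ becomes empty.

**Recover**$(\widehat G,\sigma,d,\delta)$

1. Assign each node independently and uniformly to one of $\nu=\lceil100/\epsilon\rceil$ *folds*. Let $T=V$ and $R_0=C_1\Lambda$. Let $R$ be the least of $R_0,2R_0,4R_0,\dots$ that is at least $n$.
2. While $R>R_0$:
   - (a) Let $\Gamma=\mathbf{Link}(V,T,R,\epsilon/2)$.
   - (b) Output as a part each component of $\Gamma$ with fewer than $2n/R$ nodes, and remove it from $T$.
   - (c) Halve $R$.
3. For each union $J$ of two folds, partition $J\cap T$ by $\mathbf{Refine}(J)$.
4. Put two nodes of $T$ in the same part if some call in step 3 did so.

### 1.3 Results

We begin with the three classical problems. In each corollary $\epsilon\in(0,1]$ is fixed and $C=C(\epsilon)$. Recovery means exact recovery in polynomial time with probability at least $1-\delta$.

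**Corollary 1 (Multisection)** *Let edges have probability $q$ inside parts and $p$ between parts, and put $\sigma^2=\max\{p(1-p),q(1-q)\}$. Let $s_1\le s_2$ be the two smallest sizes. We can recover $\psi$ if $\min\{s_1,\sigma^2n\}\ge C\Lambda$ and*
$$\frac{(q-p)^2}{\sigma^2}\ge(1+\epsilon)\max\Big\{\frac n{s_1s_2},\ \frac{8\Lambda}{s_1+s_2}\Big\}.$$

**Corollary 2 (Coloring)** *A planted coloring with edge probability $p$ and $k\ge4\Lambda$ equal classes can be recovered if $\min\{n/k,\ np(1-p)\}\ge C\Lambda$ and*
$$\frac{np}{1-p}\ge(1+\epsilon)k^2.$$

**Corollary 3 (Cliques)** *In a random graph of density $p$, plant any number of disjoint cliques of size at least $s$, leaving $s_0$ nodes uncovered. We can recover them all if $\min\{s,s_0,np(1-p)\}\ge C\Lambda$ and*
$$\frac{1-p}p\ge(1+\epsilon)\max\Big\{\frac n{s^2}+\frac n{ss_0},\ \frac{8\Lambda}s\Big\}.$$

Each corollary follows by computing $\Delta_{ij}$ and taking $d=\sigma^2n$ in our main theorem.

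**Theorem 4** *For every $\epsilon\in(0,1]$ there is a constant $C$ with the following property. Suppose that $\epsilon\sigma^2n\le d\le\sigma^2n$, that $\min\{d,s_{\min}\}\ge C\Lambda$, and that for all $i\ne j$*
$$\Delta_{ij}^2\ \ge\ (1+\epsilon)\max\Big\{\frac d{s_i}+\frac d{s_j},\ 8\sigma^2\Lambda\Big\}.\tag{1}$$
*Then **Recover** outputs the planted partition with probability at least $1-\delta$ over the graph and its own random choices. It runs in polynomial time, with an exponent independent of $\epsilon$. It is not given $k$, $P$ or the sizes of the parts.*

The table compares (1) with earlier conditions for the general model. It takes $\delta$ polynomially small, and $c$ denotes an unspecified constant.

| Source | Sufficient separation |
|---|---|
| McSherry [21] | $\Delta_{ij}^2\ge ck\sigma^2(n/s_{\min}+\log n)$ |
| Vu [28], first condition | $\Delta_{ij}^2\ge c(\sigma^2n/s_{\min}+\log n)$ |
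| Vu [28], second condition | $\Delta_{ij}^2\ge c\sigma^2(n/s_{\min}+k\log n+nk/\lambda^2)$ |
| Giraud and Verzelen [17] | $s_{\min}\sum_\ell(P_{i\ell}-P_{j\ell})^2\ge c\,p_{\max}(n/s_{\min}+\log n)$ |
| Theorem 4 with $d=\sigma^2n$ | $\Delta_{ij}^2\ge(1+\epsilon)\sigma^2\max\{n/s_i+n/s_j,\ 8\Lambda\}$ |

Here $\lambda$ is the least nonzero singular value of $G$, and $p_{\max}$ is the largest entry of $P$. The left side in the fourth row is at most $\Delta_{ij}^2$, and $p_{\max}$ is at least every variance.

Our side conditions have the same form as Vu's, namely $\sigma^2n\ge C\log n$ and $s_{\min}\ge C\log n$. McSherry requires $\sigma^2n\gg\log^6n$. He states no bound on $s_{\min}$, but his analysis takes every part to be halved by a random split.

Section 4.2 explains the sense in which both constants in (1) are sharp.

### 1.4 Additional Related Work

For a fixed number of parts of linear size, Abbe and Sandon [2] found the exact recovery threshold of each individual model. In that regime their condition is finer than the second term of (1). Zhou [29] gives a recent rate-optimal spectral method, also for fixed $k$. For multisection with many parts, Chen and Xu [9] obtain exact recovery under conditions with unspecified constants. Chin, Mossel, Sohn and Wein [10] obtain weak recovery down to the Kesten–Stigum threshold in the symmetric model.

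The Bethe Hessian was proposed for clustering by Saade, Krzakala and Zdeborová [25]. Dall'Amico, Couillet and Tremblay [11] tune its parameter separately for each informative eigenvalue. Rigorous guarantees for graphs with few parts and equal expected degrees appear in [14, 23, 26].

Closest to our Section 3.1 is the work of Mohanty, Raghavendra and Wu [23]. They use test vectors built from walks to show that the outlying eigenspace is correlated with the partition. Positivity of such matrices is usually derived from the Ihara–Bass formula [6, 15]. A diagonal correction for a known variance profile is analyzed in [22]. Our test vectors are sums over self-avoiding paths, as in [18, 20].

Several other ingredients are borrowed. Random splitting and the bias estimate in Lemma 17 follow [21]. Comparing two points along the difference of two others appears in [8]. Refining a rough partition node by node is standard [2, 16]. Parts are removed in order of size in [3], although there the largest go first.

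### 1.5 Paper Outline

Section 2 collects tail bounds and proves an inequality for random matrices. Section 3 analyzes the three procedures and proves Theorem 4. Section 4 discusses running time, sharpness and an extension to very small parts.

## 2 Linear Algebra and Probability

### 2.1 Norms and Conventions

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $\|M\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The column $u$ of a matrix $M$ is $M_u$, and $\mathbf 1_A$ is the indicator vector of a set $A$. The noise matrix $W$ equals $\widehat G-G$ off the diagonal and is zero on it.

Constants, including those in $O(\cdot)$, may depend on $\epsilon$. They never depend on $C$, which is chosen last. We write $o(1)$ for a quantity that can be made smaller than any prescribed positive constant by taking $C$ large, uniformly over all instances. Since $n\ge s_{\min}\ge C\Lambda$ and $\Lambda\ge\log n$, the quantities
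$$1/\Lambda,\qquad\Lambda/d,\qquad\Lambda/s_{\min},\qquad k/n$$
are all $o(1)$.

With one exception, in the proof of Theorem 15, each bad event that we exclude has probability $O(e^{-30\Lambda})$. There are $O(n^5)$ of them, so their union has probability $o(\delta)$. A statement is *likely* if it holds outside these events.

### 2.2 Tail Bounds

Let $\mathcal P=\{p\in[0,1]:p(1-p)\le\sigma^2\}$. For $g\in\mathcal P^N$, a *noise vector for $g$* has independent coordinates $\xi_v=\mathrm{Bernoulli}(g_v)-g_v$. We use the Chernoff, Hoeffding and Bernstein inequalities, most often in the following form.

**Fact 5** *For a noise vector $\xi$, a fixed vector $b$ and $x>0$,*
$$\Pr[\langle b,\xi\rangle\ge x]\le\min\Big\{\exp\Big(-\frac{2x^2}{|b|^2}\Big),\ \exp\Big(-\frac{x^2}{2\sigma^2|b|^2+\frac23|b|_\infty x}\Big)\Big\}.$$

**Fact 6 (Talagrand [27])** *A convex or concave $K$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $xK$ with probability at most $4e^{-x^2/4}$.*

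In particular, a deviation of at most $11K\sqrt\Lambda$ is likely.

**Claim 7** *Two points of $\mathcal P$ differ by at most $8\sigma^2$ or by at least $1/2$.*

**Proof:** This is trivial if $\sigma^2\ge1/8$. Otherwise each point of $\mathcal P$ is within $2\sigma^2<1/4$ of $0$ or of $1$. □

In the direction of another possible mean, the second term in Bernstein's denominator can be dropped. This is the source of the constant 8.

**Lemma 8** *Let $g,g'\in\mathcal P^N$, and suppose that $1/2$ lies strictly between $g_v$ and $g'_v$ for no $v$. Let $y=g'-g$ and let $\xi$ be a noise vector for $g$. For $0\le\zeta\le1$,*
$$\Pr\big[\langle y,\xi\rangle\ge\zeta|y|^2\big]\le\exp\big(-\zeta^2|y|^2/2\sigma^2\big).$$

**Proof:** Fix $v$ and put $p=g_v$. The derivative of $\log\mathbb E e^{\lambda\xi_v}$ is $p_\lambda-p$, where $p_\lambda=pe^\lambda/(1-p+pe^\lambda)$. The derivative of $p_\lambda$ is $p_\lambda(1-p_\lambda)$, which is at most $\sigma^2$ while $p_\lambda$ lies between $g_v$ and $g'_v$.

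Hence $p_\lambda$ stays in that interval for $\lambda$ between $0$ and $y_v/\sigma^2$. For such $\lambda$ we get $\log\mathbb Ee^{\lambda\xi_v}\le\sigma^2\lambda^2/2$. Now apply Markov's inequality to $\exp(\zeta\langle y,\xi\rangle/\sigma^2)$. □

### 2.3 Random Matrices

**Fact 9 (Latała, van Handel and Youssef [19])** *Let $Y$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and at most $a$ in absolute value. Suppose that the variances in each row sum to at most $v^2$. For every $\eta>0$ there is $c_\eta$ such that for $x\ge1$,*
$$\Pr\big[\|Y\|>(2+\eta)v+c_\eta a\sqrt{\log N+x}\big]\le e^{-x}.$$

Indeed, Theorem 4.8 of [19] gives $(\mathbb E\operatorname{tr}Y^{2p})^{1/2p}\le2N^{1/2p}v+c\sqrt p\,N^{1/p}a$. Fact 9 follows from Markov's inequality with $p$ a large multiple of $\log N+x$.

We will apply our spectral results to subgraphs. Call an instance *admissible* if it has at most $n$ nodes and at most $k$ parts, each part has size at least $s_{\min}/2$, and the variance bounds $\sigma^2$ and $d$ hold. No separation is assumed. For such an instance put
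$$X=W/\sqrt d,\qquad S_{uv}=\mathbb EX_{uv}^2,\qquad D=\operatorname{diag}\Big(\sum_vS_{uv}\Big).$$
Then $|X_{uv}|\le d^{-1/2}$, $S_{uv}\le1/(\epsilon n)$ and $0\preceq D\preceq I$.

The next lemma refines the bound $\|X\|\le2+o(1)$ at nodes with little noise.

**Lemma 10** *For an admissible instance it is likely that $\pm X\preceq I+D+o(1)I$.*

**Proof:** We attach trees that raise the total variance at every node to one. Fix a depth $r$ and let $b=\lceil d\rceil$. Make each node $u$ the root of a new $b$-ary tree of depth $r$. Give the edges at the root weight $\sqrt{(1-D_{uu})/b}$ and the other tree edges weight $1/\sqrt b$. Multiply each tree edge by an independent random sign.

The enlarged matrix $\widetilde X$ has dimension at most $n^{r+1}$. Its entries are bounded by $d^{-1/2}$, and the variances in each row sum to at most $1+1/b$. By Fact 9 it is likely that $\|\widetilde X\|\le2+o(1)$. Conjugation by a diagonal sign matrix makes all tree weights nonnegative without changing $X$ or the norm. We assume this has been done.

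Let $z$ be a unit vector on the original nodes, and put $a_j=1-(j-1)/r$ for $1\le j\le r+1$. Extend $z$ to $\widetilde z$ by giving the value $a_jb^{-j/2}\sqrt{1-D_{uu}}\,z_u$ to each node at depth $j$ below $u$. With $w=1-z^TDz\in[0,1]$, we have
$$|\widetilde z|^2=1+w\sum_{j=1}^ra_j^2\le r+1,\qquad\widetilde z^T\widetilde X\widetilde z=z^TXz+2w\Big(1+\sum_{j=1}^ra_ja_{j+1}\Big).$$
Since $2\sum a_j^2-2\sum a_ja_{j+1}=a_1^2+\sum(a_j-a_{j+1})^2=1+1/r$, it follows that
$$-(r+1)\,o(1)\ \le\ 2|\widetilde z|^2-\widetilde z^T\widetilde X\widetilde z\ =\ z^T(I+D-X)z+w/r.$$
As $r$ is an arbitrary constant, this proves the bound for $X$. The same argument applies to $-X$. □

## 3 Spectral Partitioning at the Threshold

### 3.1 The Bethe Projection

In this subsection all notation refers to an admissible instance. Put $M=G/\sqrt d$ and $\widehat M=\widehat G/\sqrt d$. Let $\Pi_K$ be the projection onto the span of the eigenvectors of $\widehat M$ whose eigenvalues exceed $K$ in absolute value. We use the constants
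$$\theta_0=\sqrt{1+\epsilon/2},\quad\theta_1=\frac{40}{\sqrt\epsilon},\quad\mu=\frac{(1-1/\theta_0)^2}2,\quad\rho=\frac2\mu,\quad h=\frac\epsilon{144\,\theta_1\rho^4}.$$
Let $\Theta$ consist of the numbers $\pm\theta_0,\pm(\theta_0+h),\pm(\theta_0+2h),\dots$ that are less than $\theta_1$ in absolute value. Then $|\Theta|\le2\theta_1/h$. Put $C_0=|\Theta|+1$.

**BProj**$(\widehat G)$

1. Let $\widehat D$ be diagonal, with $\widehat D_{uu}=|(I-\Pi_{10/h})\widehat M_u|^2$.
2. For each $t$ with $1/t\in\Theta$, form $H_t=I-t\widehat M+t^2\widehat D$. Let $N_t$ be the span of its eigenvectors with eigenvalue less than $\mu/2$.
3. Return the orthogonal projection $\Pi$ onto the sum of all the $N_t$ and the range of $\Pi_3$.

**Theorem 11** *For an admissible instance it is likely that $\operatorname{rank}\Pi\le C_0\operatorname{rank}G$, and that*
$$|\Pi(G_i-G_j)|\ge h\,\Delta_{ij}$$
*for every pair with $\Delta_{ij}^2\ge(1+\epsilon)(d/s_i+d/s_j)$.*

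Let $U$ be the space of vectors that are constant on each part, and let $Q$ be the projection onto $U$. Thus $M=MQ=QM$. The part of $H_t$ that is due to noise is approximately
$$L_t=I-tX+t^2D.$$
Lemma 10 gives $L_t\succeq(1-|t|)(I-|t|D)-o(1)I$. Also, $\widehat M-M-X$ is diagonal and has norm at most $d^{-1/2}$. So it is likely that
$$\|\widehat M-M\|\le3\qquad\text{and}\qquad\mu I\preceq L_t\preceq5I\quad\text{for all }|t|\le1/\theta_0.\tag{2}$$
The first inequality implies, for every $K$,
$$\|(I-\Pi_K)M\|\le K+3.\tag{3}$$

We derive the theorem from two lemmas, which are proved afterwards.

**Lemma 12** *It is likely that $\|H_t-(L_t-tM)\|\le h$ for all $|t|\le1$.*

**Lemma 13** *Fix $t$ with $|t|\le1/\theta_0$ and a unit vector $y\in U$. It is likely that some vector $z$ satisfies*
$$Qz=y,\qquad|z|\le\rho,\qquad|L_tz-y|\le h.$$

**Proof of Theorem 11:** For $x\in\ker M$ we have $|\widehat Mx|\le3|x|$. By (2) and Lemma 12, we also have $x^TH_tx\ge(\mu-h)|x|^2\ge\mu|x|^2/2$. So the range of $\Pi_3$ and each $N_t$ meet $\ker M$ only in zero. Each therefore has dimension at most $\operatorname{rank}M$, which gives the rank bound.

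Fix a pair $i,j$ as in the statement, and let $x=\mathbf 1_{V_i}/s_i-\mathbf 1_{V_j}/s_j$. Then $Gx=G_i-G_j$, and the hypothesis says that $|Mx|^2\ge(1+\epsilon)|x|^2$. We must show that $y=Mx/|Mx|$ satisfies $|\Pi y|\ge h$.

Expand $y$ in eigenvectors of $M$. The eigenvalues of absolute value less than $\theta_0$ carry squared length at most
$$\theta_0^2|x|^2/|Mx|^2\le1-\epsilon/4.$$
So one of two cases occurs.

*Case 1: the eigenvalues of absolute value at least $\theta_1$ carry at least $\epsilon/8$.* Let $y'$ be this component of $y$. Then $y'=Mx'$ with $|x'|\le|y'|/\theta_1$, so (3) gives $|(I-\Pi_3)y'|\le6|y'|/\theta_1$. Hence
$$|y'|\,|\Pi_3y|\ge\langle\Pi_3y',y\rangle\ge|y'|^2-6|y'|/\theta_1.$$
It follows that $|\Pi y|\ge\sqrt{\epsilon/8}-6/\theta_1\ge h$.

*Case 2: the eigenvalues of absolute value in $[\theta_0,\theta_1)$ carry at least $\epsilon/8$.* Assign each of them to a point of $\Theta$ within distance $h$. For some $\theta\in\Theta$, the corresponding component $y'$ satisfies
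$$|y'|^2\ge\frac{\epsilon h}{16\theta_1}=9h^2\rho^4.$$
Put $t=1/\theta$ and $\bar y=y'/|y'|$. This vector is deterministic and lies in $U$, and $|\bar y-tM\bar y|\le h$. Let $z$ be given by Lemma 13 for $t$ and $\bar y$. Since $Mz=MQz=M\bar y$, Lemma 12 gives
$$|H_tz|\le|L_tz-\bar y|+|\bar y-tM\bar y|+h|z|\le2h\rho.$$
Write $z=z_1+z_2$ with $z_1\in N_t$ and $z_2\perp N_t$. The eigenvalues of $H_t$ on $N_t^\perp$ are at least $1/\rho$, so $|z_2|\le2h\rho^2$. Moreover $\langle z,y\rangle=\langle\bar y,y\rangle=|y'|$. Therefore
$$\rho\,|\Pi y|\ge\langle z_1,y\rangle\ge3h\rho^2-2h\rho^2,$$
and again $|\Pi y|\ge h$. □

**Proof of Lemma 12:** The terms of $|X_u|^2$ are at most $1/d$, and their variances sum to at most $1/d$. By Bernstein's inequality it is likely that $|X_u|^2=D_{uu}+o(1)$ for all $u$.

The function $|QX_u|$ is convex and $d^{-1/2}$-Lipschitz in the edge indicators, and $\mathbb E|QX_u|^2\le k/(\epsilon n)$. By Fact 6 it is likely that $|QX_u|=o(1)$ for all $u$.

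Let $K=10/h$. Since $M(I-Q)=0$,
$$K\,\|\Pi_K(I-Q)\|\le\|\Pi_K\widehat M(I-Q)\|\le\|\widehat M-M\|\le3.$$
Thus $|\Pi_KX_u|\le|QX_u|+(3/K)|X_u|\le3/K+o(1)$.

For $u\in V_i$ we have $M_u=M\mathbf 1_{V_i}/s_i$, so (3) gives $|(I-\Pi_K)M_u|\le(K+3)/\sqrt{s_i}=o(1)$. Together these bounds give
$$|(I-\Pi_K)\widehat M_u-X_u|\le3/K+o(1).$$
Hence $\|\widehat D-D\|\le9/K+o(1)$. The norm in the lemma is at most $\|\widehat D-D\|+d^{-1/2}\le h$. □

**Proof of Lemma 13:** Put $\eta=h^2/(20\rho)$. We first find $z$ with probability $0.9$ and with $\eta$ in place of $h$. We then amplify the probability.

*Paths.* For a path $\gamma=(v_0,\dots,v_\ell)$ of distinct nodes, let
$$\omega(\gamma)=X_{v_0v_1}\cdots X_{v_{\ell-1}v_\ell}\,y_{v_\ell}.$$
Let $z^{(\ell)}_u$ be the sum of $\omega(\gamma)$ over paths of length $\ell$ starting at $u$. Thus $z^{(0)}=y$, and we set $z^{(-1)}=0$. The sum of $\mathbb E\,\omega(\gamma)^2$ over these paths is at most
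$$m_u^{(\ell)}=\sum_w(S^\ell)_{uw}y_w^2.$$
Since $S$ is symmetric with row sums at most one, $\sum_um_u^{(\ell)}\le1$. For $\ell\ge1$, all entries of $S^\ell$ are at most $1/(\epsilon n)$.

In each sum below, a term is a multiple of a product of centered functions of distinct edges. Two terms are uncorrelated unless they use the same set of edges, and each set occurs at most twice. So the second moment of the sum is at most twice the sum of the second moments.

This gives $\mathbb E|z^{(\ell)}|^2\le2$. For $\ell\ge1$ and a fixed unit vector $x$, it also gives $\mathbb E\langle x,z^{(\ell)}\rangle^2\le2/(\epsilon n)$. Summing over an orthonormal basis of $U$,
$$\mathbb E|Qz^{(\ell)}|^2\le2k/(\epsilon n)=o(1)\qquad(\ell\ge1).\tag{4}$$

*A recurrence.* Let $\chi^{(\ell)}=Xz^{(\ell)}-z^{(\ell+1)}-Dz^{(\ell-1)}$, so that $\chi^{(0)}=0$. For $\ell\ge1$, the coordinate $(Xz^{(\ell)})_u$ is the sum of $X_{uv_0}\omega(\gamma')$ over paths $\gamma'=(v_0,\dots,v_\ell)$ with $v_0\ne u$. The paths that avoid $u$ contribute $z_u^{(\ell+1)}$. Sorting the others by the index $j$ with $v_j=u$, we get
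$$\chi_u^{(\ell)}=\sum_\gamma\sum_{v\notin\gamma}(X_{uv}^2-S_{uv})\,\omega(\gamma)-\sum_\gamma\Big(\sum_{v\in\gamma}S_{uv}\Big)\omega(\gamma)+\sum_{j=2}^\ell\ \sum_{\gamma':\,v_j=u}X_{uv_0}\,\omega(\gamma').$$
Here $\gamma$ ranges over paths of length $\ell-1$ starting at $u$. We bound the three sums in turn.

- In the first, the edge set leaves at most two choices for $v$, and $\mathbb EX_{uv}^4\le S_{uv}/d$. The second moment is at most $2m_u^{(\ell-1)}/d$.
- In the second, each coefficient is at most $\ell/(\epsilon n)$. The second moment is at most $2(\ell/\epsilon n)^2m_u^{(\ell-1)}$.
- In the third, for fixed $j$, the edges form a cycle of length $j+1$ through $u$ together with a path leaving $u$. Only the direction of the cycle is ambiguous. The second moment is at most $2(S^{j+1})_{uu}m_u^{(\ell-j)}\le2m_u^{(\ell-j)}/(\epsilon n)$.

Summing over $u$ shows that $\mathbb E|\chi^{(\ell)}|^2=o(1)$ for each fixed $\ell$.

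Now let $z^*=\sum_{\ell=0}^rt^\ell z^{(\ell)}$. The recurrence telescopes to
$$L_tz^*-y=-t^{r+1}z^{(r+1)}+t^{r+2}Dz^{(r)}-\sum_{\ell=0}^rt^{\ell+1}\chi^{(\ell)}.$$
Hence $\mathbb E|L_tz^*-y|\le3\theta_0^{-r}+o(1)$, and (4) gives $\mathbb E|Qz^*-y|=o(1)$. Take $r$ to be a large constant and set $z=z^*-(Qz^*-y)$. By Markov's inequality, with probability at least $0.9$ the bounds (2) hold and
$$Qz=y,\qquad|L_tz-y|\le\eta,\qquad|z|\le(1+\eta)/\mu\le\rho.\tag{5}$$

*Amplification.* Consider the following functions of the edge indicators:
$$f_1=\max_{|z|\le\rho}\big(2\langle y,z\rangle-z^TL_tz\big),\qquad f_2=\min_{|z|\le\rho,\ Qz=y}z^TL_tz.$$
For $|z|\le\rho$, the form $z^TL_tz$ is affine in the indicators, and its gradient has length at most $\rho^2\sqrt{2/d}$. So $f_1$ is convex, $f_2$ is concave, and both have this Lipschitz constant. Under (2) we have $f_1=y^TL_t^{-1}y$.

Under (2) and (5), both $f_1$ and $f_2$ are at most $1+\rho\eta$, because $\langle y,z\rangle=1$. The same bound therefore holds for their medians. By Fact 6 it is likely that both are at most $1+2\rho\eta$.

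When this and (2) hold, the minimizer $z$ in the definition of $f_2$ satisfies
$$\tfrac15|L_tz-y|^2\le(L_tz-y)^TL_t^{-1}(L_tz-y)=f_2-2+f_1\le4\rho\eta=\tfrac15h^2.\qquad\square$$

### 3.2 From Projections to Tests

We return to the instance of Theorem 4. By the Chernoff bound it is likely that every fold contains between $s_i/2\nu$ and $2s_i/\nu$ nodes of each part $V_i$. We fix such folds. Any five of them contain at most an $\epsilon/10$ fraction of each part.

From now on **BProj** is run with $\epsilon/2$ in place of $\epsilon$, and $h$ and $C_0$ denote the resulting constants. For $\kappa\in(0,1]$ put
$$\alpha=\frac{h^2}{20+180\sqrt{C_0/\kappa}},\qquad\beta(\kappa)=\frac{\alpha^2\kappa}8,\qquad\tau=\alpha\sigma\sqrt{\kappa R}.$$
The constant in **Recover** is $C_1=30/\beta(\epsilon/2)$.

In the next procedure, $Y$ is either $V$ or $V$ with two folds removed.

**Link**$(Y,T,R,\kappa)$

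1. For each union $J'\subseteq Y$ of two folds, perform the following round.
   - (a) Let $F$ be the first fold in $Y\setminus J'$, and let $Z=Y\setminus(J'\cup F)$. In this round, restrict all columns to the rows in $Z$.
   - (b) Take the graph induced on $Z$ and delete the edges with no endpoint in $T$. Apply **BProj** to obtain $\Pi$.
   - (c) Draw $m=\lceil2000R^2\Lambda\rceil$ independent uniform pairs $(w,w')$ from $(F\cap T)^2$. For each, let $b$ be the unit vector along $\Pi(\widehat G_w-\widehat G_{w'})$, if this is nonzero. Obtain $b^\circ$ from $b$ by zeroing the coordinates of absolute value above $8\sigma^2/\tau$.
   - (d) Declare $u,v\in J'\cap T$ *split* if for some $b$,
   $$|\langle b^\circ,\widehat G_u-\widehat G_v\rangle|>2\tau\qquad\text{or}\qquad|\langle b,\widehat G_u-\widehat G_v\rangle|>8\sqrt\Lambda.$$
2. Return the graph $\Gamma$ on $Y\cap T$ that joins all pairs never split. Each node is joined to itself.

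**Theorem 14** *Let $\kappa\in(0,1]$ be a constant and let $\Lambda\le R\le2n$. Let $T$ be the union of the parts of size at least $n/R$. It is likely that there is a set $B\subseteq Y\cap T$ with the following properties, for all $u\in V_i$ and $v\in V_j$ in $Y\cap T$.*

*(a) If $u,v\notin B$, then they are adjacent in $\Gamma$ when $i=j$, and nonadjacent when $\Delta_{ij}^2\ge\kappa\sigma^2R$.*

*(b) If $u$ and $v$ are adjacent, then $\Delta_{ij}=O(\sigma\sqrt R)$.*

*(c) $B$ is empty if $\beta(\kappa)R\ge30\Lambda$. If $R=O(\Lambda)$, then $|B|=o(n/R)$.*

**Proof:** There are $O(1)$ rounds, and every pair of nodes is examined in at least one. So it suffices to analyze a single round and take the union of the sets $B$.

The projection depends on the edges inside $Z$. The vectors $b$ depend in addition on the edges between $F$ and $Z$. The columns $W_u$ for $u\in J'$ are independent of all these edges and of each other.

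*The projection.* The graph in step (b) is an admissible instance. At most $R$ parts lie in $T$, so its expected matrix has at most $R$ distinct columns indexed by $T$. Its other columns are supported on $T$ and constant on parts. Hence its rank is at most $2R$.

For distinct parts $V_i,V_j\subseteq T$, the deletion does not affect the restriction $y$ of $G_i-G_j$ to $Z$. By (1),
$$|y|^2\ge\Big(1-\frac\epsilon{10}\Big)\Delta_{ij}^2\ge\Big(1+\frac\epsilon2\Big)\Big(\frac d{|V_i\cap Z|}+\frac d{|V_j\cap Z|}\Big).$$
By Theorem 11 it is likely that $\operatorname{rank}\Pi\le2C_0R$, and that $|\Pi y|\ge h|y|$ for all such pairs. Condition on such a $\Pi$.

*A direction for each pair.* Fix $i,j$ with $\Delta=\Delta_{ij}\ge\sigma\sqrt{\kappa R}$. Call $w\in F\cap(V_i\cup V_j)$ *typical* if
$$|\Pi W_w|^2\le20C_0\sigma^2R\qquad\text{and}\qquad\langle W_w,\Pi y\rangle^2\le10\sigma^2|\Pi y|^2.$$
By Markov's inequality, these nodes are independently typical with probability at least $0.8$. So it is likely that at least half the nodes of $F\cap V_i$, and of $F\cap V_j$, are typical.

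Since $|F|\le2n/\nu$, each draw then gives typical $w\in V_i$ and $w'\in V_j$ with probability at least $(8R)^{-2}$. It is likely that one of the $m$ draws does.

For that draw let $a=\Pi(\widehat G_w-\widehat G_{w'})$. By (1) we have $|\Pi y|\ge h\sigma\sqrt\Lambda$, so $\sigma=o(|\Pi y|)$. Hence
$$\langle a,y\rangle\ge|\Pi y|^2-7\sigma|\Pi y|\ge h^2\Delta^2/2,\qquad|a|\le\Delta+9\sigma\sqrt{C_0R}\le\Delta\big(1+9\sqrt{C_0/\kappa}\big).$$
Thus $b=a/|a|$ satisfies
$$\langle b,y\rangle\ge10\alpha\Delta.\tag{6}$$

*Noise in the tests.* Now condition on all the vectors $b$, and write $\beta=\beta(\kappa)$. By the first bound of Fact 5, it is likely that $|\langle b,W_u\rangle|\le4\sqrt\Lambda$ for all $b$ and $u$. The second bound gives, for $x\ge1$,
$$\Pr\big[|\langle b^\circ,W_u\rangle|>x\tau\big]\le2\exp\Big(-\frac{x^2\tau^2}{2\sigma^2+16\sigma^2x/3}\Big)\le2e^{-x\beta R}.\tag{7}$$
Taking $x=30/\beta$, it is likely that $|\langle b^\circ,W_u\rangle|\le30\tau/\beta$ for all $b$ and $u$.

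Let $B$ consist of the nodes $u\in J'\cap T$ for which $|\langle b^\circ,W_u\rangle|>\tau$ for some $b$. Two nodes outside $B$ in the same part are then not split.

*Proof of (a) and (b).* It remains to consider $u\in V_i$ and $v\in V_j$ with $\Delta\ge\sigma\sqrt{\kappa R}$, so that $\tau\le\alpha\Delta$. Take $b$ as in (6). Claim 7 leaves two cases.

If $|y|_\infty\ge1/2$, then $\Delta^2\ge s_{\min}/4$. So $\langle b,y\rangle>16\sqrt\Lambda$ for large $C$, and the second test splits $u$ from $v$.

If $|y|_\infty\le8\sigma^2$, note that the zeroed coordinates of $b$ have absolute values summing to at most $\tau/(8\sigma^2)$. So
$$\langle b^\circ,y\rangle\ge10\alpha\Delta-\tau\ge9\alpha\Delta\ge9\tau.$$
The first test therefore splits $u$ from $v$ if both lie outside $B$. Without that assumption, it splits them unless $9\alpha\Delta\le(2+60/\beta)\tau$. This proves (a) and (b).

*Proof of (c).* The first assertion follows from (7) with $x=1$. If $R=O(\Lambda)$, then $m=O(\Lambda^3)$. Nodes then belong to $B$ independently, each with probability at most $2me^{-\beta\Lambda}\le e^{-\beta\Lambda/2}$.

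Fix a constant $\eta>0$ and let $x=\eta n/R$. This tends to infinity with $C$, since $n\ge C\Lambda$. The Chernoff bound gives
$$\Pr[|B|\ge x]\le\big(eR\,e^{-\beta\Lambda/2}/\eta\big)^x\le e^{-\beta\Lambda x/4}\le e^{-30\Lambda}.\qquad\square$$

### 3.3 The Large Parts

Put $s=n/R_0$. Call a part *large* if it has at least $s$ nodes, and *small* otherwise. In this subsection $T$ is the union of the large parts, and the small parts are given.

**Refine**$(J)$

1. Let $Y=V\setminus J$ and $\Gamma=\mathbf{Link}(Y,T,R_0,1/C_1)$.
2. Call two nodes *twins* if their neighborhoods in $\Gamma$ differ in at most $s/10$ nodes. Discard the nodes of $\Gamma$ with fewer than $s/2$ twins. The components of the twin relation on the remaining nodes are the *large cells*.
3. The intersections of the small parts with $Y$ are the *small cells*. Let $\widehat Y$ be the union of all cells.
4. For each large cell $\widehat V_i$, define a vector $\widehat g_i$ on $\widehat Y$. On each cell $\widehat V_\ell$, its value is a point of $\mathcal P$ nearest to the average of $\widehat G$ over $\widehat V_\ell\times\widehat V_i$.
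5. Group the nodes $u\in J\cap T$ according to which $\widehat g_i$ is nearest to the restriction of $\widehat G_u$ to $\widehat Y$.

**Theorem 15** *With probability $1-o(\delta)$, **Refine**$(J)$ returns the planted partition of $J\cap T$.*

We need two lemmas. Both concern only the graph induced on $Y$.

**Lemma 16** *It is likely that the large cells correspond one to one to the large parts, in the following way. There is a set $B\subseteq Y\cap T$ of size $o(s)$ such that, for each large part $V_i$,*
$$(V_i\cap Y)\setminus B\ \subseteq\ \widehat V_i\ \subseteq\ (V_i\cap Y)\cup B.$$
*Moreover, every $u\in\widehat V_i$ satisfies $|G_u-G_i|=O(\sigma\sqrt\Lambda)$.*

**Proof:** Take $B$ from Theorem 14. Here $\kappa\sigma^2R_0=\sigma^2\Lambda$, so property (a) applies to every pair of large parts. Thus the neighborhood of a node in $(V_i\cap Y)\setminus B$ differs from $V_i\cap Y$ only inside $B$. Since $|V_i\cap Y|\ge0.9s$, these nodes are twins of one another and none is discarded.

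Any node $u$ that is not discarded has a twin outside $B$. So its neighborhood differs from some $V_i\cap Y$ in at most $0.11s$ nodes. The index $i$ is unique, and nodes with different indices are not twins. This identifies the components. Finally, $u$ is adjacent to a node of $V_i$, so property (b) bounds $|G_u-G_i|$. □

Let $g_i$ be the restriction of $G_i$ to $\widehat Y$.

**Lemma 17** *It is likely that $|\widehat g_i-g_i|=o(\sigma\sqrt\Lambda)$ for every large part $V_i$.*

**Proof:** Restrict all matrices to $Y$. Let $Q$ and $\widehat Q$ be the projections onto the spans of the indicators of the parts and of the cells, respectively. Put
$$a_i=\mathbf 1_{V_i\cap Y}/|V_i\cap Y|,\qquad\widehat a_i=\mathbf 1_{\widehat V_i}/|\widehat V_i|.$$
Before rounding to $\mathcal P$, the vector in step 4 is the restriction of $\widehat Q\widehat G\widehat a_i$ to $\widehat Y$. Rounding at most doubles its distance from $g_i$, because $g_i$ has entries in $\mathcal P$. We bound the noise and the bias separately.

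*Noise.* Let $c_\ell$ and $\widehat c_\ell$ be the unit vectors along the indicators of $V_\ell\cap Y$ and $\widehat V_\ell$. These two sets differ only inside $B$, and each node of $B$ is involved for at most two values of $\ell$. Hence $\sum_\ell|c_\ell-\widehat c_\ell|^2=O(|B|/s)=o(1)$. It follows that $\|\widehat Q-Q\|=o(1)$ and $|\widehat a_i-a_i|=o(s^{-1/2})$.

The function $|QWa_i|$ is convex and $\sqrt2|a_i|$-Lipschitz in the edge indicators. Its second moment is at most $2k\sigma^2|a_i|^2=o(d/s)$. By Fact 6 it is likely to be $o(\sqrt{d/s})$. By Lemma 10 it is likely that $\|W\|\le3\sqrt d$. Therefore
$$|\widehat QW\widehat a_i|\le|QWa_i|+\|\widehat Q-Q\|\,\|W\|\,|a_i|+\|W\|\,|\widehat a_i-a_i|=o\big(\sqrt{d/s}\big).$$
The missing diagonal of $\widehat G$ contributes at most $|\widehat a_i|=o(\sqrt{d/s})$. These terms are small enough, since $d/s\le C_1\sigma^2\Lambda$.

*Bias.* By Lemma 16, $|G\widehat a_i-G_i|\le O(|B|/s)\cdot O(\sigma\sqrt\Lambda)=o(\sigma\sqrt\Lambda)$. It remains to compare $\widehat QG_i$ with $g_i$ on $\widehat Y$.

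Among vectors that are constant on cells, $\widehat QG_i$ is the nearest to $g_i$. One such vector equals $P_{i\ell}$ on each cell $\widehat V_\ell$. It differs from $g_i$ only on $B$. At a node of $V_j$ placed in $\widehat V_\ell$, the squared difference is
$$(P_{ij}-P_{i\ell})^2\le\Delta_{j\ell}^2/s_i=O(\sigma^2\Lambda/s),$$
again by Lemma 16. The total over $B$ is $o(\sigma^2\Lambda)$. □

**Proof of Theorem 15:** Condition on the graph induced on $Y$ and on the draws made by **Link**. Assume that the conclusions of both lemmas hold. Fix $u\in J$ in a large part $V_i$. The restriction of $\widehat G_u$ to $\widehat Y$ is $g_i+\xi$, where $\xi$ is a noise vector for $g_i$.

Put $e_j=\widehat g_j-g_j$. We first show that it is likely that $|\langle e_j,\xi\rangle|=o(\sigma^2\Lambda)$. By Claim 7, each coordinate of $e_j$ has absolute value at least $1/2$ or at most $8\sigma^2$. Those of the first kind contribute at most $2|e_j|^2=o(\sigma^2\Lambda)$.

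Let $e'$ consist of the others. For any constant $\lambda>0$, the inequality $\exp(x)\le1+x+x^2\exp|x|$ gives
$$\mathbb E\exp\big(\pm\lambda\langle e',\xi\rangle/\sigma^2\big)\le\exp\big(\lambda^2\exp(8\lambda)\,|e'|^2/\sigma^2\big)\le\exp(\Lambda)$$
when $C$ is large. So it is likely that $|\langle e',\xi\rangle|\le31\sigma^2\Lambda/\lambda$. As $\lambda$ is arbitrary, the claim follows.

Now let $V_j$ be another large part and put $y=g_j-g_i$. The set $\widehat Y$ contains at least a $1-\epsilon/10$ fraction of each part, so (1) gives
$$|y|^2\ge(1+0.8\epsilon)\,8\sigma^2\Lambda.\tag{8}$$
If $u$ is at least as close to $\widehat g_j$ as to $\widehat g_i$, then $2\langle\xi,y+e_j-e_i\rangle\ge|y+e_j|^2-|e_i|^2$. By Lemma 17 and the claim, this forces
$$\langle y,\xi\rangle\ge\zeta|y|^2\tag{9}$$
for a deterministic $\zeta=1/2-o(1)$.

We show that (9) has probability at most $\exp(-(1+\epsilon/2)\Lambda)$. If Lemma 8 applies to $g_i$ and $g_j$, this follows from (8). Otherwise $1/2$ lies between their values at some node $v$, and so $\sigma^2\ge(1-y_v^2)/4$. There are then two cases.

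- If $y_v^2\le\epsilon/10$, then (8) gives $|y|^2\ge(1+0.6\epsilon)\,2\Lambda$.
- If $y_v^2>\epsilon/10$, then $|y|^2\ge\epsilon s_{\min}/20\ge4\Lambda$, because $y$ is constant on parts.

In both cases the first bound of Fact 5, which is $\exp(-2\zeta^2|y|^2)$, is small enough.

There are at most $n$ choices of $u$ and at most $R_0$ choices of $j$. The events (9) therefore have total probability at most
$$nR_0\exp(-(1+\epsilon/2)\Lambda)=\delta\,C_1\Lambda\exp(-\epsilon\Lambda/2)=o(\delta).\qquad\square$$

### 3.4 Proof of Theorem 4

Let $T(R)$ be the union of the parts of size at least $n/R$. Consider an idealized run with the same random choices as **Recover**. In it, the call to **Link** at scale $R$ receives $T(R)$, and **Refine** receives $T(R_0)$ and the true small parts. These inputs do not depend on the graph. So with probability $1-o(\delta)$, the conclusions of Theorems 14 and 15 hold for all these calls.

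We show by induction that the actual run then coincides with the idealized one. Initially $n\le R\le2n$ and $T=V=T(R)$.

Suppose that $T=T(R)$ with $R>R_0$. Since $\beta(\epsilon/2)R\ge30\Lambda$, the set $B$ is empty. Every part in $T$ is therefore a clique of $\Gamma$. If $s_i<2n/R$, then for all $j\ne i$,
$$\Delta_{ij}^2\ge d/s_i\ge(\epsilon/2)\,\sigma^2R,$$
so $V_i$ is a whole component of $\Gamma$. Every other component has at least $2n/R$ nodes. Thus step 2(b) outputs exactly the parts with $n/R\le s_i<2n/R$, and it leaves $T(R/2)$.

When the loop ends, $T=T(R_0)$ and the small parts have been output. Each call to **Refine** is then correct. Every two nodes lie in a common union of two folds, so step 4 returns the large parts. For large $C$ the total failure probability is at most $\delta$. □

## 4 Observations and Extensions

### 4.1 Running Time

As usual for spectral algorithms, we count exact eigendecompositions and real arithmetic operations. There are $O(\log n)$ calls to **BProj**, each using $O(1)$ eigendecompositions. The tests at scale $R$ take $O(R^2\Lambda n^2)$ operations. The scales decrease geometrically, so the work apart from eigendecompositions is $O(n^4\Lambda)$. We have not optimized the exponent or the dependence on $\epsilon$.

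### 4.2 Sharpness of the Constants

*The constant 8.* Take two equal parts, with probability $a\log n/n$ inside and $b\log n/n$ between them, where $a>b$. Exact recovery with probability tending to one is impossible when $(\sqrt a-\sqrt b)^2<2$ [1, 24]. Put $(\sqrt a-\sqrt b)^2=2-\eta$ and $\sigma^2=a\log n/n$. Then
$$\frac{\Delta_{12}^2}{\sigma^2\log n}=(2-\eta)\big(1+\sqrt{b/a}\big)^2,$$
which tends to $8-4\eta$ as $a$ grows.

Take $\delta=1/\log n$ and $d=\sigma^2n$. For large $a$ and $n$, the side conditions of Theorem 4 hold and the first term of (1) is negligible. So the coefficient $8(1+\epsilon)$ cannot be replaced by any constant below 8, whatever the value of $C$ and whatever the running time.

*The first term.* Assign nodes uniformly to $k=\lfloor n^{1/4}\rfloor$ parts. Let the probabilities be $p=1/4$ between parts and $q=p+k\sqrt{(1-\eta)p(1-p)/n}$ inside them. Take $\sigma^2=q(1-q)$ and $d=\sigma^2n$. As $n\to\infty$, the ratio $\Delta_{ij}^2/(d/s_i+d/s_j)$ tends to $1-\eta$, while the second term of (1) is negligible.

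By Theorem 1.3 of [10], there is a constant $c>0$ such that every polynomial of degree at most $n^c$ in the edges has vanishing correlation with the centered indicator that two given nodes share a part. This is evidence, though not a proof, that no polynomial-time algorithm can replace $1+\epsilon$ by $1-\epsilon$ in the first term.

Both statements concern guarantees that hold for all $(\psi,P)$. Particular instances can be easier. For example, a single clique in a dense graph can be found below the constant of Corollary 3 [5, 13].

### 4.3 Very Small Parts

The hardness result of [10] concerns parts larger than $\sqrt n$. For much smaller parts, counting common neighbors is known to help in the symmetric model [9, 10]. The same idea fits into **Link**, and it caps the separation that any pair needs.

**Proposition 18** *After one test is added to **Link**, Theorem 4 remains true if each pair $i\ne j$ satisfies either (1) or $\Delta_{ij}^2\ge C\sigma^2\sqrt{n\Lambda}$.*

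**Proof:** For each drawn pair, put $a=\widehat G_w-\widehat G_{w'}$ and $\tau_a=8\sigma|a|\sqrt\Lambda+20\Lambda$. Also split $u$ from $v$ when $|\langle a,\widehat G_u-\widehat G_v\rangle|>2\tau_a$. By Fact 5 it is likely that $|\langle a,W_u\rangle|\le\tau_a$ for all $a$ and $u$. So the new test never splits nodes in the same part.

Let $\Delta=\Delta_{ij}$ satisfy the new condition. By Claim 7, either $\Delta^2\ge s_{\min}/4$, or $\Delta\le8\sigma^2\sqrt n\le8\Delta^2/(C\sqrt\Lambda)$. In both cases $\Lambda=o(\Delta^2)$.

Repeat the argument with typical nodes, using the identity for $\Pi$ and $n$ as the bound on its rank. It yields a draw with $\langle a,y\rangle\ge\Delta^2/2$ and $|a|\le\Delta+7\sigma\sqrt n$. Then $\tau_a=o(\Delta^2)$, so every node of $V_i$ is split from every node of $V_j$. Hence Theorem 14 still holds.

In Section 3.4, condition (1) served only to ensure such splits. In Section 3.3 we used only its second term, which the new condition implies. □

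### 4.4 Future Directions

The algorithm is given $\sigma$ and $d$, and it would be useful to learn them from the graph without losing the constants. Theorem 4 also requires $d\ge\epsilon\sigma^2n$. When the variance in every row is concentrated on a vanishing fraction of the entries, this forces $d$ above its natural value. We do not know whether (1) suffices without that restriction.
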